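# ORDER PRESERVING CONDITIONAL EXPECTATIONS OF SIMPLE CONVEX INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study conditional expectations of simple convex integrands with respect to the finite sub-σ-fields of a nonatomic probability space. We require that they fix the integrands which are already measurable, have the tower property, preserve order, and average additive random constants in the usual way. On the continuous convex functions on a Banach space $X$, these operators correspond bijectively to the Hilbert spaces continuously embedded in $X$. On the class of all proper lower semicontinuous convex functions, with values in that class, they exist if and only if $X$ is isomorphic to a Hilbert space, and then they are the proximal averages. For the latter class we consider the uniform errors in the interchange formulas for indicator and support functions of random subsets of the unit balls. Their product is at least $d(X)^2/4$, where $d(X)$ is the Banach–Mazur distance from $X$ to a Hilbert space. This bound is sharp.

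*2020 Mathematics Subject Classification.* Primary 49N15, 52A41; Secondary 46C15, 60D05.

*Key words and phrases.* Convex integrand, conditional expectation, tower property, proximal average, ε-subdifferential, random set.

## 1. INTRODUCTION

In multistage stochastic optimization one repeatedly replaces a random convex cost $\varphi(\omega,x)$ by its conditional expectation $E^{\Sigma_0}\varphi$, a notion developed by Bismut [5] and Thibault [21]. Optimality conditions and duality then depend on how this operator interacts with subdifferentiation and conjugation. Rockafellar–Wets [19] gave conditions under which it commutes with the subdifferential on $\mathbb R^n$. Papageorgiou [17] obtained the ε-subdifferential of the integral on a separable Banach space (Theorem 3 there) and, when the dual is separable, the commutation formula (Theorem 9 there). Both theorems assume that the integral functional is finite everywhere. Later work weakens this hypothesis or replaces exact formulas by limiting ones; see Pennanen–Perkkiö [18] and Correa–Hantoute–Pérez-Aros [8].

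Infinite values are a real obstacle. Propositions 10 and 11 of [17] assert that the support function and the indicator function of a random closed convex set satisfy

$$E^{\Sigma_0}\sigma_F=\sigma_{E^{\Sigma_0}F},\qquad E^{\Sigma_0}\delta_F=\delta_{E^{\Sigma_0}F}.\tag{1}$$

The second formula does not hold as stated. If $F$ equals $\{0\}$ or $[-1,1]$ with equal probabilities and $\Sigma_0$ is trivial, its two sides are $\delta_{\{0\}}$ and $\delta_{[-1/2,1/2]}$. The left side describes the conditional core of $F$ (see Lépinette–Molchanov [13]), and it can be identically $+\infty$.

In a Hilbert space some of these difficulties disappear if the operator is changed. The proximal average goes back to Moreau [15] and Bauschke–Matoušková–Reich [3]. It was developed by Bauschke–Goebel–Lucet–Wang [2] and extended to integrands by Bùi–Combettes [6]. The proximal average of finitely many proper lower semicontinuous convex functions is always proper, commutes with conjugation, and has an exact subdifferential formula. This suggests the question that we answer here. How far can the results of [17] be improved by using *any* other conditional expectation?

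We determine all the candidates on integrands with finitely many values. Axiomatic results of this kind begin with the theorem of Kolmogorov [12] and Nagumo [16] on means of numbers. In convexity, the closest ones we know are the characterizations of additions of sets by Gardner–Hug–Weil [9] and Milman–Rotem [14], of operations on functions by Gardner–Kiderlen [10], and of conjugation by Artstein-Avidan–Milman [1]. We assume no continuity, homogeneity, covariance under a group, or invariance in law. We know of no earlier characterization of the proximal average by order and the tower property, even for $X=\mathbb R$.

In section 2 we state the axioms and associate an operator to each Hilbert space $H$ continuously embedded in $X$. In section 3 we show that, on linear integrands, an arbitrary conditional expectation differs from the usual one by a variance. In section 4 we deduce that there are no operators other than those of section 2. In section 5 we show that a conditional expectation on all proper lower semicontinuous convex functions exists only if $X$ is isomorphic to a Hilbert space. So in every other Banach space, no change of operator within our axioms removes the domain hypothesis of [17, Theorems 3 and 9]. In section 6 we find exactly how small the errors in the two formulas (1) can be made simultaneously. In $\ell_1^n$, for example, one of them is at least $\sqrt n/2$.

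The classification concerns simple integrands and finite sub-σ-fields only. The impossibility results and the lower bound therefore apply also to operators with a larger domain, provided that their restrictions satisfy our definition.

## 2. PRELIMINARIES

Throughout, $(\Omega,\Sigma,\mu)$ is a nonatomic probability space and $X\neq\{0\}$ is a real Banach space. Sets and functions on $\Omega$ are identified modulo null sets. We write $\Sigma^+$ for the sets of positive measure, and $E_A$ for the average $\mu(A)^{-1}\int_A\,\cdot\;d\mu$ over $A\in\Sigma^+$.

Let $\Gamma_0(X)$ be the set of proper, lower semicontinuous (l.s.c.), convex functions $f:X\to\mathbb R\cup\{+\infty\}$. We regard each $p\in X^*$ as a member of $\Gamma_0(X)$. Thus the conjugate $f^*(p)$ is the least $\gamma\le+\infty$ such that $p\le f+\gamma$. The relation $p\in\partial_\varepsilon f(x)$ means $f(x)+f^*(p)-\langle p,x\rangle\le\varepsilon$.

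A class $\mathcal C\subseteq\Gamma_0(X)$ is *admissible* if it contains the Lipschitz convex functions, is closed under addition of real constants, and contains $\max(f,g)$ whenever $f,g\in\mathcal C$ and this maximum is proper. Both $\Gamma_0(X)$ and the class $\Gamma_c(X)$ of continuous real-valued convex functions are admissible. A *simple integrand* is a measurable map $\omega\to\varphi(\omega,\cdot)\in\mathcal C$ with finitely many values.

**Definition.** A *conditional expectation on $\mathcal C$* is a family of operators $\mathcal E^{\Sigma_0}$, indexed by the finite sub-σ-fields $\Sigma_0$ of $\Sigma$. Each maps simple $\mathcal C$-valued integrands to $\Sigma_0$-measurable $\mathcal C$-valued integrands, and the following hold.

(E1) $\mathcal E^{\Sigma_0}\varphi=\varphi$ if $\varphi$ is $\Sigma_0$-measurable.

(E2) $\mathcal E^{\Sigma_0}\mathcal E^{\Sigma_1}=\mathcal E^{\Sigma_0}$ if $\Sigma_0\subseteq\Sigma_1$.

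(E3) If $A\in\Sigma_0$, $\theta:\Omega\to\mathbb R$ is simple and $\varphi\le\psi+\theta$ on $A\times X$, then $\mathcal E^{\Sigma_0}\varphi\le\mathcal E^{\Sigma_0}\psi+E^{\Sigma_0}\theta$ on $A\times X$.

For $A\in\Sigma^+$, let $\mathcal E_A\varphi\in\mathcal C$ be the value on $A$ of the conditional expectation with respect to the σ-field generated by $A$. By (E3) it depends only on $\varphi|_A$. By (E1) and (E2), it is also the value on $A$ of $\mathcal E^{\Sigma_1}\varphi$ whenever $A$ is an atom of $\Sigma_1$. So the axioms are equivalent to the following rules.

(a) $\mathcal E_A\varphi=f$ if $\varphi(\omega,\cdot)=f$ on $A$.

(b) If $B\subseteq A$ and $B\in\Sigma^+$, replacing $\varphi$ on $B$ by $\mathcal E_B\varphi$ does not change $\mathcal E_A\varphi$.

(c) If $\varphi\le\psi+\theta$ on $A\times X$, then $\mathcal E_A\varphi\le\mathcal E_A\psi+E_A\theta$. In particular, $\mathcal E_A(\varphi+\theta)=\mathcal E_A\varphi+E_A\theta$.

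If $B_1,\dots,B_m\in\Sigma^+$ partition $A$ and $\varphi=f_i$ on $B_i$, we also write

$$\mathcal E_A\varphi=[f_1|B_1,\dots,f_m|B_m].$$

A *Hilbertian subspace* of $X$ (Schwartz [20]) is a linear subspace $H$ with a Hilbert space norm $|\cdot|$ for which the inclusion into $X$ is continuous. The norm is part of the data, and $H=\{0\}$ is allowed. Put $q=\frac12|\cdot|^2$ on $H$ and $q=+\infty$ elsewhere, and let $R=q^*$. For $p\in X^*$, let $Tp\in H$ represent $p|_H$. The range of $T$ is dense in $H$, since $X^*$ separates points. Moreover,

$$R(p)=\tfrac12|Tp|^2,\qquad q(h+Tp)=q(h)+\langle p,h\rangle+R(p)\quad(h\in X).\tag{2}$$

Define

$$Sf(x)=\inf_{h\in H}\big[f(x-h)+q(h)\big],$$

$$P^H_A\varphi(x)=\inf\big\{E_A[\varphi(\omega,v(\omega))+q(v(\omega)-x)]:\ v:A\to X\text{ simple},\ E_Av=x\big\}.\tag{3}$$

For $H=\{0\}$, formula (3) gives the usual average. If $X$ is a Hilbert space and $H=X$, it gives the proximal average, and the next proposition is then known (see [2]).

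**Proposition 1.** *If $H$ is a Hilbertian subspace of $X$, then $S$ is an injection of $\Gamma_0(X)$ into itself, and $(Sf)^*=f^*+R$. For every simple $\Gamma_0(X)$-valued $\varphi$, the function $P^H_A\varphi$ belongs to $\Gamma_0(X)$ or is identically $+\infty$, and*

$$S(P_A^H\varphi)=E_A(S\varphi).\tag{4}$$

*The infima defining $Sf$ and $P_A^H\varphi$ are attained. The operators $P_A^H$ form a conditional expectation on $\Gamma_c(X)$, and more generally on every admissible class that they preserve.*

*Proof.* Let $\varphi$ take the values $f_1,\dots,f_m$ on $A$, with conditional probabilities $\lambda_i>0$. By Jensen's inequality,

$$P_A^H\varphi(x)=\inf\Big\{\sum\lambda_i[f_i(x+h_i)+q(h_i)]:\ h_i\in H,\ \sum\lambda_ih_i=0\Big\}.$$

The sum is convex and weakly l.s.c. on $X\times H^m$. Each $f_i$ has a continuous affine minorant, so the sum is coercive in $(h_i)$, uniformly for $x$ in bounded sets. Weak compactness of balls in $H^m$ shows that the infimum is attained and is a convex l.s.c. function of $x$. The same argument applies to $Sf$, which is proper because $Sf\le f$.

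The conjugate of an infimal convolution is the sum of the conjugates. Hence $(Sf)^*=f^*+R$, and $S$ is injective because $R$ is finite. Formula (4) follows by minimizing over all simple $v$ and using

$$E_Aq(v-y)=E_Aq(v-E_Av)+q(E_Av-y).$$

Rules (a) and (b) follow from (4) and the injectivity of $S$. Rule (c) follows from (3). Finally, if $\varphi$ is $\Gamma_c(X)$-valued, then $P_A^H\varphi\le E_A\varphi$ is finite, convex and l.s.c., hence continuous. □

## 3. CONDITIONAL EXPECTATION OF LINEAR INTEGRANDS

In this section $\mathcal E$ is an arbitrary conditional expectation on an admissible class $\mathcal C$. We first compare it with the usual one.

**Proposition 2.** *If $\varphi$ is a simple integrand, then $\mathcal E_A\varphi\le E_A\varphi$. If $p:A\to X^*$ is simple, then there is a real number $W(A,p)\ge0$ such that*

$$\mathcal E_Ap=E_Ap-W(A,p)/\mu(A).$$

*This number vanishes when $p$ is constant. If $B\subseteq A$, $B\in\Sigma^+$, and $p^B$ is obtained by replacing $p$ on $B$ by $E_Bp$, then*

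$$W(A,p)=W(B,p)+W(A,p^B).\tag{5}$$

*Proof.* Suppose that $E_A\varphi(\cdot,y)<\infty$, and let $f_i$ be the values of $\varphi$ on $A$. The function $g=\max_i(f_i-f_i(y))$ vanishes at $y$, so it belongs to $\mathcal C$. Since $\varphi\le g+\varphi(\cdot,y)$, rules (a) and (c) give $\mathcal E_A\varphi\le g+E_A\varphi(\cdot,y)$. Evaluation at $y$ proves the first assertion.

In particular, $\mathcal E_Ap-E_Ap$ is a proper convex function bounded above by $0$ on $X$. It is therefore a nonpositive constant. The remaining assertions follow from (a), (b) and (c). □

When the simple function equals $r\in X^*$ on $B$ and $p\in X^*$ on a disjoint set $C$, we denote the corresponding number $W(B\cup C,\cdot)$ by $W_{B,C}(r,p)$.

The next proposition is the main step. It says that averaging with a linear function can be cancelled from an inequality. A cancellation property in the same spirit, for convex structures on metric spaces, was proved by Capraro–Fritz [7].

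**Proposition 3.** *Let $B,C\in\Sigma^+$ be disjoint, with measures $b,c$ such that $b+c<1$. If $f\in\mathcal C$, $p\in X^*$ and $g=[f|B,p|C]$, then*

$$(b+c)\,g^*\Big(\frac{br+cp}{b+c}\Big)=b\,f^*(r)+W_{B,C}(r,p)\qquad\text{for all }r\in X^*.\tag{6}$$

*Consequently $W_{B,C}(\cdot,p)$ is convex and weak\* l.s.c.*

*Proof.* Put $m=(br+cp)/(b+c)$ and $w=W_{B,C}(r,p)$. Suppose first that $\gamma=f^*(r)$ is finite. From $r\le f+\gamma$ we get

$$m-\frac{w}{b+c}=[r|B,p|C]\le g+\frac{b\gamma}{b+c}.$$

So $g^*(m)$ is finite, and the number $\gamma'$ defined by $b\gamma'=(b+c)g^*(m)-w$ satisfies $\gamma'\le\gamma$. The inequality $m\le g+g^*(m)$ can be written as

$$[r|B,p|C]\le[f+\gamma'|B,p|C].\tag{7}$$

Let $D=\Omega\setminus(B\cup C)$ and $d=\mu(D)>0$. Choose $u\in X^*$ with $cp+du=(c+d)r$, and consider the affine function $a=u+W_{C,D}(p,u)/d$. Then $[p|C,a|D]=r$. Using (b), (c) and (7), we obtain

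$$\begin{aligned}
r=[r|B,p|C,a|D]&\le[f+\gamma'|B,p|C,a|D]\\
&=[f+\gamma'|B,r|C\cup D]\\
&\le[f+\gamma'|B,f+\gamma|C\cup D]=f+b\gamma'+(1-b)\gamma.
\end{aligned}$$

By the definition of $f^*(r)$, this gives $\gamma\le b\gamma'+(1-b)\gamma$. Hence $\gamma=\gamma'$, which is (6).

If $f^*(r)=+\infty$, put $f_n=\max(f,r-n)\in\mathcal C$ and $g_n=[f_n|B,p|C]$. Then $f_n^*(r)=n$ and $g\le g_n$. So $(b+c)g^*(m)\ge(b+c)g_n^*(m)\ge bn$ for all $n$, and (6) holds again.

Finally, take $f=\rho\|\cdot\|$ with $\rho>0$ in (6). It follows that $W_{B,C}(\cdot,p)$ is convex and weak\* l.s.c. on the ball of radius $\rho$. The Krein–Šmulian theorem, applied to its sublevel sets, completes the proof. □

Our axioms do not mention distributions. We now show that $W$ depends on nothing else.

**Proposition 4.** *If $p:A\to X^*$ is simple, then $W(A,p)$ depends only on the image measure $\mu|_A\circ p^{-1}$.*

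*Proof.* Let $B,C\in\Sigma^+$ be disjoint sets of the same measure, at most $1/4$. Choose a third set $D$ of that measure, disjoint from both. Put

$$\kappa_{BC}(r,p)=W_{B,C}(r,p)-W_{B,C}(p,r),$$

and define $\kappa_{CD}$ and $\kappa_{BD}$ likewise. Suppose that a simple function on any set $A\supseteq B\cup C$ equals $r$ on $B$ and $p$ on $C$. By (5), exchanging these two values subtracts $\kappa_{BC}(r,p)$ from $W(A,\cdot)$. We claim that $\kappa_{BC}=0$.

Write functions that are constant on each of $B,C,D$ as triples. The sequences of exchanges

$$(r,0,0)\to(0,r,0)\to(0,0,r),\qquad (r,p,0)\to(p,r,0)\to(p,0,r)\to(0,p,r)$$

each have the effect of one exchange between $B$ and $D$. Therefore

$$\kappa_{BC}(r,0)+\kappa_{CD}(r,0)=\kappa_{BD}(r,0)=\kappa_{BC}(r,p)+\kappa_{CD}(r,0)+\kappa_{BC}(p,0).$$

With $k=\kappa_{BC}(\cdot,0)$, this says

$$k(r)-k(p)=\kappa_{BC}(r,p)=W_{B,C}(r,p)-W_{C,B}(r,p).\tag{8}$$

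Next apply (5) in two ways to the triple $(r,p,-p)$:

$$W_{B,C}(r,p)+W_{B\cup C,D}\Big(\frac{r+p}2,-p\Big)=W_{C,D}(p,-p)+W_{B,C\cup D}(r,0).\tag{9}$$

All terms are convex in $r$, by Proposition 3. Restrict $r$ and $p$ to a line $L$ through $0$. For all but countably many $p\in L$, the two convex functions $W_{B,C\cup D}(\cdot,0)$ and $W_{C,B\cup D}(\cdot,0)$ are differentiable along $L$ at $p$. Fix such a $p$.

If a sum of finite convex functions on a line is differentiable at a point, so is each summand. Hence, by (9), $W_{B,C}(\cdot,p)$ is differentiable along $L$ at $p$. Its derivative is zero, because it has its minimum there. The same holds with $B$ and $C$ interchanged. By (8), $k|_L$ has derivative zero outside a countable set. It is locally Lipschitz, being a difference of finite convex functions, so it is constant. Thus $k=0$ on $X^*$, and the claim follows.

An exchange between larger sets can be performed in two halves, so it also leaves $W(A,\cdot)$ unchanged. Now let $p,p'$ be simple functions on $A$ with the same distribution. They are connected by finitely many exchanges. Indeed, for a value $r$, the sets $\{p=r\}\setminus\{p'=r\}$ and $\{p'=r\}\setminus\{p=r\}$ have equal measure. Cut the second into pieces on which $p$ is constant, cut the first into pieces of matching measures, and exchange. Then treat the next value.

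Finally, suppose that $p$ and $p'$ are defined on different sets and have the same image measure. Extend both to $\Omega$ by their common mean. By (5) this does not change $W$, and the preceding case applies. □

**Proposition 5.** *There is a unique Hilbertian subspace $H$ of $X$ such that, with $R$ as in (2),*

$$\mathcal E_Ap=E_Ap-\big(E_AR(p)-R(E_Ap)\big)\tag{10}$$

*for all $A\in\Sigma^+$ and all simple $p:A\to X^*$.*

*Proof.* By Proposition 4 and nonatomicity, we may write $W(\nu)$ for each nonzero, finitely supported, positive measure $\nu$ on $X^*$ of mass at most one. Let $\bar\nu$ be the point mass with the same mass and barycenter as $\nu$. By (5),

$$W(\nu+\rho)=W(\nu)+W(\rho)+W(\bar\nu+\bar\rho).\tag{11}$$

For a probability measure $\nu$, the function $s\to W(s\nu)$ on $(0,1]$ is therefore additive. It is nonnegative, hence linear. We extend $W$ by homogeneity to measures of any positive mass, and (11) remains valid.

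We first find a function $R$ satisfying (10). This is a variant of the standard fact that symmetric real cocycles are coboundaries (compare [11]). The differences $\nu-\nu'$ with $\bar\nu=\overline{\nu'}$ form a vector space. On it put

$$\Lambda(\nu-\nu')=W(\nu)-W(\nu').$$

If $\rho-\rho'$ is another such representation of $\nu-\nu'$, then (11) applied to $\nu+\rho'=\nu'+\rho$ gives $W(\nu)+W(\rho')=W(\nu')+W(\rho)$. So $\Lambda$ is well defined. It is additive by (11) and positively homogeneous, hence linear. Extend it linearly to all finitely supported signed measures, and let $R(p)$ be its value on the unit mass at $p$. Then $W(\nu)=\Lambda(\nu-\bar\nu)$, which is (10). Since $W\ge0$, the function $R:X^*\to\mathbb R$ is convex, and so it is continuous on lines.

Next we show that $R$ can be taken quadratic. Apply Proposition 3 with $b=t/2$ and $c=(1-t)/2$. It shows that

$$r\to tR(r)-R(tr+u)$$

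is convex for all $t\in(0,1)$ and $u\in X^*$. Letting $t\uparrow1$, we see that $r\to R(r)-R(r+u)$ is convex. Replacing $u$ by $-u$ and translating $r$, we see that it is also concave. Hence the symmetric function

$$Q(r,u)=R(r+u)-R(r)-R(u)+R(0)$$

is bilinear. The function $R(r)-R(0)-\frac12Q(r,r)$ is additive and continuous on lines, hence linear. Subtracting an affine function from $R$ does not affect (10), so we may assume that $R(r)=\frac12Q(r,r)$.

Now $W_{B,C}(r,0)=\frac{bc}{b+c}R(r)$. So $R$ is nonnegative, and it is weak\* l.s.c. by Proposition 3. Being finite, it is norm continuous, and thus $R\le M\|\cdot\|^2$ for some $M>0$. Define

$$q(x)=\sup_{p\in X^*}[\langle p,x\rangle-R(p)],\qquad x\in X.$$

Then $q^*=R$. Also $q$ is convex, l.s.c., even and homogeneous of degree two, and $q\ge\|\cdot\|^2/(4M)$. The parallelogram law for $R$ gives

$$\begin{aligned}
q(x+y)+q(x-y)&=\sup_{p,r}\big[\langle p+r,x+y\rangle+\langle p-r,x-y\rangle-R(p+r)-R(p-r)\big]\\
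&=2q(x)+2q(y).
\end{aligned}$$

So $H=\operatorname{dom}q$, with the norm $\sqrt{2q}$, is an inner product space continuously embedded in $X$. A Cauchy sequence in $H$ converges in $X$, and then in $H$ by the lower semicontinuity of $q$. Thus $H$ is a Hilbertian subspace.

For uniqueness, note that (10) gives $[p|B,-p|\Omega\setminus B]=-R(p)$ when $\mu(B)=1/2$. This determines $R$, and hence $q$. □

## 4. CLASSIFICATION OF CONDITIONAL EXPECTATIONS

We can now prove the main theorem.

**Theorem 6.** *If $\mathcal E$ is a conditional expectation on an admissible class $\mathcal C\subseteq\Gamma_0(X)$, then there is a unique Hilbertian subspace $H$ of $X$ such that*

$$\mathcal E_A\varphi=P_A^H\varphi$$

*for all $A\in\Sigma^+$ and all simple $\mathcal C$-valued $\varphi$. For $\mathcal C=\Gamma_c(X)$ every Hilbertian subspace occurs.*

*Proof.* The last assertion is contained in Proposition 1. Take $H$ from Proposition 5. Put $a_p=p+R(p)$ for $p\in X^*$. Then $Sa_p=p$, and (10) says that

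$$\mathcal E_A\,a_{p(\cdot)}=a_{E_Ap}\tag{12}$$

for simple $p(\cdot)$. By (4), every operator $P^H$ satisfies (12) with its own $R$. So uniqueness follows from Proposition 5. In view of Proposition 1, it remains to prove

$$S(\mathcal E_A\varphi)=E_A(S\varphi).\tag{13}$$

*The inequality $\ge$.* Let $r:A\to X^*$ be simple, and suppose that $\theta(\omega)=(S\varphi)^*(\omega,r(\omega))$ is finite. Since $(S\varphi)^*=\varphi^*+R$, we have $a_{r(\cdot)}\le\varphi+\theta$. Hence $a_{E_Ar}\le\mathcal E_A\varphi+E_A\theta$. Applying $S$ gives

$$S(\mathcal E_A\varphi)(x)\ge E_A\big[\langle r(\omega),x\rangle-(S\varphi)^*(\omega,r(\omega))\big].$$

The supremum of the right side over $r$ is $E_A(S\varphi)(x)$.

*A special case.* Let $B,C\in\Sigma^+$ be disjoint sets of the same measure, less than $1/2$, and let $g=[f|B,a_p|C]$. By (6) and (10),

$$(g^*+R)\Big(\frac{r+p}2\Big)=\tfrac12(f^*+R)(r)\qquad(r\in X^*).$$

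Taking conjugates, we obtain

$$2Sg=Sf+p.\tag{14}$$

So (13) holds for this integrand, and $g$ is given by (3). Take $v=x-h$ on $B$ and $v=x+h$ on $C$ in (3), where $h\in H$. By (2),

$$2g(x)\le f(x-h)+q(h)+\langle p,x\rangle+q(h+Tp).\tag{15}$$

*The inequality $\le$ when $\mu(A)\le1/3$.* Let $\varphi=f_i$ on $B_i$, where $B_1,\dots,B_m\in\Sigma^+$ partition $A$, and put $\lambda_i=\mu(B_i)/\mu(A)$. Fix $\varepsilon>0$ and a point $x$ with $E_A(S\varphi)(x)<\infty$. Choose $h_i\in H$ such that $Sf_i(x)=f_i(x-h_i)+q(h_i)$. Since $T$ has dense range, there are $p_i\in X^*$ with $q(h_i+Tp_i)\le\varepsilon$.

Choose disjoint sets $C_i\subseteq\Omega\setminus A$ with $\mu(C_i)=\mu(B_i)$. Put

$$A'=\bigcup C_i,\qquad \bar p=\sum\lambda_ip_i,\qquad g_i=[f_i|B_i,a_{p_i}|C_i].$$

Consider the integrand equal to $f_i$ on $B_i$ and to $a_{p_i}$ on $C_i$. By (b) and (12), its expectation $g$ over $A\cup A'$ can be computed in two ways:

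$$g=[\mathcal E_A\varphi|A,a_{\bar p}|A']=[g_1|B_1\cup C_1,\dots,g_m|B_m\cup C_m].$$

Apply (14) to the first expression. Apply Proposition 2 and (15) to the second. This gives

$$\begin{aligned}
S(\mathcal E_A\varphi)(x)+\langle\bar p,x\rangle=2Sg(x)&\le2g(x)\le2\sum\lambda_ig_i(x)\\
&\le E_A(S\varphi)(x)+\langle\bar p,x\rangle+\varepsilon.
\end{aligned}$$

Since $\varepsilon$ is arbitrary, (13) holds when $\mu(A)\le1/3$.

*Arbitrary $A$.* Split $A$ into three sets of equal measure, on each of which $\varphi$ has the same conditional distribution as on $A$. By what we have proved, the expectation of $\varphi$ over each of them is $P_A^H\varphi$. Rules (b) and (a) now give $\mathcal E_A\varphi=P_A^H\varphi$. □

*Remark.* The clause about $\theta$ in (E3) is needed. On $\Gamma_c(X)$ the operator $\varphi\to\log E^{\Sigma_0}e^{\varphi}$ preserves order and satisfies (E1) and (E2), but it is not of the form (3).

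## 5. COMMUTATION WITH SUBDIFFERENTIATION AND CONJUGATION

We first decide when integrands with infinite values can be admitted. For a closed subspace $Y$ of $X$, let $\Gamma_Y(X)$ consist of those $f\in\Gamma_0(X)$ whose domain is either $X$ or a translate of $Y$. This admissible class models linear equality constraints with a random right-hand side.

**Theorem 7.** (i) *There is a conditional expectation on $\Gamma_0(X)$ if and only if $X$ is isomorphic to a Hilbert space. In that case the conditional expectations are exactly the operators $P^H$, where $H$ is $X$ with an equivalent Hilbert norm.*

(ii) *There is a conditional expectation on $\Gamma_Y(X)$ if and only if $Y$ has a closed complement which is isomorphic to a Hilbert space.*

*Proof.* Let $B,C$ partition $\Omega$ into halves.

(i) By Theorem 6,

$$[\delta_{\{x\}}|B,\delta_{\{-x\}}|C]=\delta_{\{0\}}+q(x).\tag{16}$$

This function must be proper for every $x$, so $H=X$ as sets. The two norms are equivalent by the open mapping theorem. Conversely, if $H=X$, then (3) is always proper, and Proposition 1 applies.

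(ii) The function $[\delta_{x+Y}|B,\delta_{-x+Y}|C]$ must be proper. By Theorem 6 and (3), this forces $2x\in H+Y$. Thus $X=H+Y$. Let $H_0$ be the orthogonal complement of $H\cap Y$ in $H$. The quotient map is a continuous bijection of $(H_0,|\cdot|)$ onto $X/Y$, hence an isomorphism. So $|\cdot|$ and $\|\cdot\|$ are equivalent on $H_0$, and $H_0$ is the required complement.

Conversely, let $X=Y\oplus H$ with $H$ closed and equipped with an equivalent Hilbert norm. If the values of $\varphi$ on $A$ have domains $h_i+Y$, where $h_i\in H$, and conditional probabilities $\lambda_i$, then $P_A^H\varphi$ has domain $\sum\lambda_ih_i+Y$. If one of the values has domain $X$, so does $P_A^H\varphi$. Hence $P^H$ preserves $\Gamma_Y(X)$, and Proposition 1 applies. □

Each operator in Theorem 6 has its own conjugate and ε-subdifferential formulas. For $H=\{0\}$ they are those of [17, Proposition 2 and Theorem 3], restricted to simple integrands. For the proximal average, compare [2].

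**Proposition 8.** *If $H$ is a Hilbertian subspace and $\varphi$ is a simple $\Gamma_0(X)$-valued integrand with $\operatorname{dom}\varphi(\omega,\cdot)+H=X$ on $A$, then*

$$(P_A^H\varphi)^*(x^*)=\min\big\{E_A[\varphi^*(\omega,v^*(\omega))+R(v^*(\omega)-x^*)]:\ v^*\text{ simple},\ E_Av^*=x^*\big\}.\tag{17}$$

*Moreover, for $\varepsilon\ge0$ we have $x^*\in\partial_\varepsilon(P_A^H\varphi)(x)$ if and only if there are simple functions $v$, $v^*$ and $\varepsilon(\cdot)\ge0$ on $A$ such that $E_Av=x$, $E_Av^*=x^*$, and*

$$v^*(\omega)\in\partial_{\varepsilon(\omega)}\varphi(\omega,v(\omega)),\qquad E_A\big[\varepsilon(\cdot)+q\big(v-x+T(v^*-x^*)\big)\big]\le\varepsilon.$$

*Proof.* The functions $S\varphi(\omega,\cdot)$ are finite, hence continuous. The conjugate of a finite sum of continuous convex functions is the exact infimal convolution of their conjugates. So (4) gives

$$(P_A^H\varphi)^*(x^*)+R(x^*)=\min\{E_A[\varphi^*(\omega,v^*)+R(v^*)]:E_Av^*=x^*\}.$$

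This is (17), because $R$ is quadratic. Now add (3) and (17), and subtract

$$\langle x^*,x\rangle=E_A\langle v^*,v\rangle-E_A\langle v^*-x^*,v-x\rangle.$$

By (2), the quantity $P_A^H\varphi(x)+(P_A^H\varphi)^*(x^*)-\langle x^*,x\rangle$ is the minimum of

$$E_A\big[\varphi(\omega,v)+\varphi^*(\omega,v^*)-\langle v^*,v\rangle+q\big(v-x+T(v^*-x^*)\big)\big]$$

over simple $v,v^*$ with means $x,x^*$. The assertion follows. □

*Remark.* The domain hypothesis is automatic when $H=X$. For every other $H$ it cannot be dropped, even if $P^H_A\varphi$ is proper. Indeed, take $e\in X\setminus H$. Put $f(te)=-\sqrt t$ for $t\ge0$, and $f=+\infty$ elsewhere. If $\varphi$ equals $f$ and $\delta_{\{0\}}$ on two halves of $\Omega$, then $P^H_\Omega\varphi=\delta_{\{0\}}$, whose subdifferential at $0$ is $X^*$. The formula with $x=0$ and $\varepsilon=0$ would force $v=0$, but $\partial f(0)$ is empty.

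**Corollary 9.** *If $X$ is a Hilbert space identified with its dual, then exactly one conditional expectation on $\Gamma_0(X)$ satisfies $(\mathcal E^{\Sigma_0}\varphi)^*=\mathcal E^{\Sigma_0}(\varphi^*)$ for all simple $\varphi$ and finite $\Sigma_0$. It is the proximal average for the given norm.*

*Proof.* By Theorem 7, $\mathcal E=P^H$ with $H=X$ as sets. The conjugate of (16) is the constant $-q(x)$. By (10), the expectation of the conjugates is the constant $-R(x)$. So commutation forces $q=q^*$. The Young–Fenchel inequality then gives $q\ge\frac12\|\cdot\|^2$, and taking conjugates gives the reverse inequality. Conversely, for this $q$ formulas (3) and (17) show that $P^H$ commutes with conjugation. □

*Remark.* That the proximal average commutes with conjugation is proved in [2]. The new assertion is uniqueness.

## 6. CONDITIONAL EXPECTATION OF RANDOM SETS

We return to the formulas (1). Let $F$ and $G$ be simple multifunctions whose values are nonempty closed convex subsets of the unit balls of $X$ and $X^*$, respectively. Write $E_AF$ and $E_AG$ for the closures of their Minkowski averages over $A$. These are the values, on an atom $A$, of the set-valued conditional expectations in (1). Both $\delta_F$ and

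$$\sigma_G(\omega,x)=\sup\{\langle p,x\rangle:p\in G(\omega)\}$$

are simple integrands on $X$.

Given a family $\mathcal E=(\mathcal E_A)$ acting on $\Gamma_0(X)$, let $\alpha(\mathcal E)$ and $\beta(\mathcal E)$ be the infima of the numbers $\alpha,\beta\ge0$ such that, for all $A$, $F$ and $G$,

$$\delta_{E_AF}-\alpha\le\mathcal E_A\delta_F\le\delta_{E_AF}+\alpha,\qquad|\mathcal E_A\sigma_G-\sigma_{E_AG}|\le\beta\quad\text{on }X.$$

Let $d(X)$ be the infimum of $\|J\|\,\|J^{-1}\|$ over the isomorphisms $J$ of Hilbert spaces onto $X$.

**Theorem 10.** *If $\mathcal E$ is a conditional expectation on $\Gamma_0(X)$, then*

$$\alpha(\mathcal E)\,\beta(\mathcal E)\ge\tfrac14\,d(X)^2.$$

*Conversely, if $\alpha,\beta>0$ and $\alpha\beta>\frac14d(X)^2$, then some conditional expectation on $\Gamma_0(X)$ satisfies $\alpha(\mathcal E)\le\alpha$ and $\beta(\mathcal E)\le\beta$. If $X$ is finite-dimensional, this holds also when $\alpha\beta=\frac14d(X)^2$.*

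*Proof.* By Theorem 7, $\mathcal E=P^H$ and the inclusion $J:H\to X$ is an isomorphism. We show that

$$\alpha(\mathcal E)=\sup_{\|x\|\le1}q(x)=\tfrac12\|J^{-1}\|^2,\qquad\beta(\mathcal E)=\sup_{\|p\|\le1}R(p)=\tfrac12\|J\|^2.\tag{18}$$

Since $X$ is reflexive, the Minkowski average of $F$ is already closed. By (3),

$$\mathcal E_A\delta_F(x)=\inf\{E_Aq(v)-q(x):\ v\text{ a simple selector of }F,\ E_Av=x\}.$$

This is $+\infty$ outside $E_AF$. On $E_AF$ it lies between $0$ and $\sup_{\|y\|\le1}q(y)$. Together with (16), this proves the first formula in (18).

By Proposition 2, $\mathcal E_A\sigma_G\le E_A\sigma_G=\sigma_{E_AG}$. If $p$ is a simple selector of $G$, then (10) gives

$$\mathcal E_A\sigma_G\ge\mathcal E_Ap\ge E_Ap-\sup_{\|r\|\le1}R(r).$$

Taking the supremum over $p$, we get $\beta(\mathcal E)\le\sup_{\|r\|\le1}R(r)$. If $G$ equals $\{r\}$ and $\{-r\}$ on two halves of $\Omega$, the error is exactly $R(r)$. This proves (18), and with it the lower bound.

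For the converse, choose an equivalent Hilbert norm with $\|J\|^2\|J^{-1}\|^2\le4\alpha\beta$, and rescale it so that $\frac12\|J^{-1}\|^2=\alpha$. Then use (18). In finite dimension the infimum defining $d(X)$ is attained. □

*Remark.* Since $d(\ell_p^n)=n^{|1/p-1/2|}$ (see [22]), the least possible value of $\max(\alpha(\mathcal E),\beta(\mathcal E))$ on $\ell_p^n$ is exactly $\frac12n^{|1/p-1/2|}$. The lower bound is witnessed by random singletons with two values.

The dependence on the dimension is caused by the tower property. To see this we use a version of the kernel average of Bauschke–Wang [4].

**Proposition 11.** *If $X$ is any Banach space, then there is a family $\mathcal K$ of operators on simple $\Gamma_0(X)$-valued integrands, with values in $\Gamma_0(X)$, which satisfies (E1) and (E3) and has $\alpha(\mathcal K)\le2$ and $\beta(\mathcal K)\le\frac12$.*

*Proof.* Let $\mathcal K_A\varphi$ be the l.s.c. hull of the convex function

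$$x\to\inf\big\{E_A[\varphi(\omega,v(\omega))+\tfrac12\|v(\omega)-x\|^2]:\ v\text{ simple},\ E_Av=x\big\}.$$

It is not identically $+\infty$. If $p$ and $\theta$ are simple and $\varphi\ge p-\theta$, then

$$\mathcal K_A\varphi\ge E_Ap-E_A\theta-\tfrac12E_A\|p\|^2.\tag{19}$$

So $\mathcal K_A\varphi\in\Gamma_0(X)$. Rule (a) follows from Jensen's inequality, and rule (c) from the definition. Defining the operators atom by atom, we get (E1) and (E3).

Every simple selector $v$ of $F$ satisfies $\|v-E_Av\|\le2$, whence $\delta_{E_AF}\le\mathcal K_A\delta_F\le\delta_{E_AF}+2$. The choice $v=x$ gives $\mathcal K_A\sigma_G\le\sigma_{E_AG}$. Finally, (19) applied to the simple selectors of $G$, with $\theta=0$, gives $\mathcal K_A\sigma_G\ge\sigma_{E_AG}-\frac12$. □
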